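# The sparsity threshold of distributed inference for high-dimensional convoluted rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased convoluted rank regression yields confidence intervals without moment conditions on the noise. When $N$ observations are spread over $M$ machines holding $n=N/M$ each, the existing theory requires sparsity $s\ll (n/M)^{1/4}$. We determine how large $s$ can be, up to logarithmic factors. We construct a balanced debiased estimator for which each machine sends logarithmically many vectors. It has the same asymptotic representation and Gaussian approximation whenever
$$s\ll\max\{N^{2/3},\,N^{1/2}(n+M)^{1/4}\},$$
and the local sample size need only be polylogarithmic. We prove a matching lower bound for all interactive protocols with comparable communication, when the dimension exceeds a fixed power of $N$. For pooled data the threshold is $N^{3/4}$.

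**Keywords:** Communication lower bound, convoluted rank regression, debiased estimator, distributed data

**Mathematics Subject Classification (2020):** 62J05, 62C20

## 1 Introduction

Large regression datasets are often held at many sites that can exchange only short messages, and their responses often have heavy tails. We ask how many nonzero coefficients such a system can tolerate while still delivering the robust confidence intervals of a classical, centralized analysis.

Rank regression suits this setting because it is robust and loses little efficiency (Wang et al., 2020). Zhou et al. (2024) smoothed its loss and obtained convoluted rank regression (CRR). Cai et al. (2025) debiased penalized CRR on a single machine with $N$ observations and $p$ covariates, under the condition $s^2\log^3p=o(\sqrt N)$. For debiased estimators in general, the customary condition is $s\log p=o(\sqrt N)$ (Zhang and Zhang, 2014; van de Geer et al., 2014). Javanmard and Montanari (2018) and Bellec et al. (2022) go beyond it, for least squares and robust M-estimation respectively, but both rely on Gaussian designs.

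Distributed methods either average local debiased estimators once (Lee et al., 2017; Battey et al., 2018) or exchange gradients repeatedly (Jordan et al., 2019). The multi-round simultaneous inference of Yu et al. (2022) needs a local sample size above $s^3$. For CRR, Zhang, Zhu and Yang (2026) obtain multi-round estimation and oracle results when $s^2\log p=o(n)$, and Lv (2026) treats inference in fixed dimension. Our starting point is the work of Zhang, Guo and Yang, cited below as ZGY. Assuming an inverse Hessian with $\ell_q$-sparse rows, they prove a Gaussian approximation for an averaging and a one-step estimator when
$$M^{1/2}\Big\{\frac{s\log^{(3-2q)/(1-q)}p}{\sqrt n}\Big\}^{1-q}+\frac{M^{1/2}s^2\log^3p}{\sqrt n}=o(1),\qquad M\log^7(pn)=O(n^{1-r})\tag{1.1}$$
for some $r\in(0,1)$. This forces $M\ll n^{1-q}$ and $s\ll N^{1/4}M^{-1/2}$.

We keep their assumptions on the design and the errors, and their limiting covariance. Define
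$$s_*(m)=\max\{N^{2/3},\,N^{1/2}m^{1/4}\}.$$
Ignoring logarithms, our contributions are as follows.

- Firstly, we construct a balanced debiased estimator (BDE) whose representation and Gaussian approximation hold for $s\ll s_*(n+M)$. The number of machines is essentially unrestricted, and $n$ may be far smaller than $s$. For $M=1$, the exponent of Cai et al. (2025) rises from $1/4$ to $3/4$.
- Secondly, we give a polynomial-time version that reaches $s\ll N^{2/3}$ for any number of machines. We also give a one-shot version under weaker growth conditions than (1.1).
- Lastly, we show that no protocol using $B$ bits can do the same once $s\gg s_*(\min\{N,n+M+B/p\})$. With nearly linear communication per machine, the threshold therefore falls from $N^{3/4}$ to $N^{2/3}$ as $M$ grows to $N^{1/3}$. It stays there until $M=N^{2/3}$ and then rises again.

Section 2 presents the estimator and its theory. Section 3 gives the lower bound, and Section 4 concludes. All proofs are in Appendix A.

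**Notations:** For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, and $e_j$ is a coordinate vector. The map $\mathcal H_k$ keeps the $k$ entries of largest modulus and sets the rest to zero. We put $\chi(x)=\max\{-1,\min(x,1)\}$ and $\mathrm{soft}(x,t)=\mathrm{sign}(x)(|x|-t)_+$, applied entrywise. Throughout, $\ell=\log(pN)$. Constants $c,C>0$ depend only on the kernel, the bandwidth and the constants in the assumptions.

## 2 Inference based on balanced debiased estimator

Each of $M$ machines holds $n$ of $N=nM$ independent observations from
$$Y=X^\top\beta^*+\epsilon,\qquad \mathbb EX=0,\quad \mathrm{Var}(X)=\Sigma=\Omega^{-1},$$
where $\epsilon$ is independent of $X\in\mathbb R^p$. For a kernel $K$ and a fixed bandwidth $h$, the CRR loss is $L_h(u)=\int|u-v|K_h(v)\,dv$ with $K_h=h^{-1}K(\cdot/h)$. Let $D=X-X'$ and $\zeta=\epsilon-\epsilon'$ be differences of independent copies, and define
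$$a_1=\mathbb EL_h''(\zeta),\quad J_h=2a_1\Sigma,\quad \varphi(x)=\mathbb EL_h'(x-\epsilon),\quad \tau_h^2=\mathbb E\varphi^2(\epsilon)/a_1^2 .$$

At a point with error $\delta$, the expected score is $\mu(\delta)=\mathbb E[L_h'(\zeta+D^\top\delta)D]$. The symmetry of $\zeta$, which Zhou et al. (2024) used to rule out smoothing bias, also removes the quadratic term of $\mu$:
$$\mu_j(\delta)=(J_h\delta)_j+a_3T_j(\delta)+O(\|\delta\|_2^4),\qquad T_j(u)=\mathbb E[(e_j^\top D)(D^\top u)^3].\tag{2.1}$$
Here $a_3$ is a bounded scalar. For $\|\delta\|_2\asymp\sqrt{s/N}$, the cubic term is negligible when $s\ll N^{2/3}$. To go further we use the following property of sub-Gaussian vectors.

**Lemma 2.1.** *If $D$ is centered and $\|D\|_{\psi_2}\le C$, then for each $j$ there is a linear map $\mathcal A_j$ from $\mathbb R^p$ to the symmetric $p\times p$ matrices such that*
$$T_j(u)=u^\top\mathcal A_j(u)u\ \text{ for all }u,\qquad \Big\|\sum_{l=1}^p\mathcal A_j(e_l)^2\Big\|_2\le C\log^4(2p).$$

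The cubic term can thus be controlled by matrix-valued estimating equations whose noise is small in spectral norm. We call this balancing. The proof of the lemma uses Talagrand's comparison theorem, which Diakonikolas et al. (2024) earlier applied to even moment tensors.

To define the estimator, each machine splits its sample into three folds of sizes $n_1,n_2,n_3$ differing by at most one. The folds take the roles *pilot*, *score* and *solver* in the three cyclic orders. Matching the pilot observations into disjoint pairs within machines gives $N_0\asymp N$ independent differences $(D_i,R_i)$, where $R_i=D_i^\top\beta^*+\zeta_i$.

Machine 1 uses $m$ of these pairs for balancing, including all its own. By default it receives one pair from every other machine, so that $m\asymp n+M$. Put
$$\rho=\sqrt{s\ell/N},\qquad \rho_m=\sqrt{s\ell/m},\qquad\lambda=\sqrt{\ell/N}.$$
The numbered tuning constants below are fixed in the proofs. Minimizers are chosen measurably, and an infeasible program returns zero.

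---

**Algorithm 1** Balanced debiased estimator for distributed CRR

**Step 1: Pilot.** Put $b_0=0$ and $H_t=C_1\max\{(1-c_1)^te^{C_0\ell},1\}$. Let $\bar b$ be the result of $\lceil C_3\ell\rceil$ iterations of
$$b_{t+1}=\mathcal H_{C_2s}\Big(b_t+\frac{H_t}{2C_\Sigma N_0}\sum_{i=1}^{N_0}\chi\Big(\frac{R_i-D_i^\top b_t}{H_t}\Big)D_i\Big).\tag{2.2}$$

**Step 2: Balancing.** If $\rho_m>c_2$, put $\hat b=\bar b$. Otherwise let $\mathbb E_m$ be the average over the $m$ pairs, and let $\mathcal U$ be the set of $2s$-sparse unit vectors. For each $j\le p$, choose symmetric matrices $A_{1j},\dots,A_{mj}$ with $\|A_{ij}\|_2\le C_4\ell^3$ that minimize
$$\sup_{u\in\mathcal U}\Big|\mathbb E_m\big[(u^\top A_{ij}u)D_i^\top u-\rho_m^{-1}\chi\{\rho_mD_{ij}(D_i^\top u)^3\}\big]\Big|.\tag{2.3}$$
Put $A_{i,p+j}=D_{ij}I$. Among $s$-sparse $b$ with $\|b-\bar b\|_2\le C_5\rho$, let $\hat b$ minimize
$$\max_{j\le2p}\big\|\mathbb E_m[A_{ij}L_h'(R_i-D_i^\top b)]\big\|_2.\tag{2.4}$$

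**Step 3: Score.** Let $\mathbb U$ be the average over all within-machine pairs in the score fold, and put $\hat\epsilon_i=Y_i-X_i^\top\hat b$. Compute
$$S=\mathbb U[L_h'(\hat\epsilon_i-\hat\epsilon_{i'})(X_i-X_{i'})],\qquad \hat a=\mathbb U[L_h''(\hat\epsilon_i-\hat\epsilon_{i'})].$$

**Step 4: Debiasing.** Let $\widehat\Sigma_0$ be the covariate second-moment matrix of the pilot fold on machine 1, and put $\gamma_n=C_6\sqrt{\ell/n}$. Let $\widetilde\Omega$ minimize $\|W\|_\infty$ over symmetric $W$ with $\|W\widehat\Sigma_0-I\|_{\max}\le\gamma_n$. Put $\widehat\Omega=\mathrm{soft}(\widetilde\Omega,C_7\gamma_n)$.

Split the solver fold into $t_*=\lceil\ell\rceil$ nearly equal parts, with pooled second-moment matrices $\widehat\Sigma_t$. Starting from $w_0=\mathrm{soft}(S,C_8\lambda)$, compute
$$w_t=\mathrm{soft}\big(w_{t-1}-\widehat\Sigma_t\widehat\Omega w_{t-1},\ C_8\ell N^{-1/2}\|\widehat\Omega w_{t-1}\|_2\big),\qquad 1\le t\le t_*.\tag{2.5}$$
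Only matrix–vector products are transmitted. If fold $f$ is the score fold, set
$$\widetilde\beta_f=\hat b+(2\hat a)^{-1}\widehat\Omega\Big(S+\sum_{t=1}^{t_*}w_t\Big).$$

**Output:** $\widetilde\beta_{\rm bde}=\sum_{f=1}^3(n_f/n)\widetilde\beta_f$.

---

The rotation of folds is cross-fitting (Schick, 1986). Step 1 is iterative hard thresholding (Jain et al., 2014) with Huber scores, and $\widetilde\Omega$ is a variant of the estimator of Cai et al. (2011). Recursion (2.5) treats the large entries of $S$ with data from all machines, so the error of the local matrix $\widehat\Omega$ ultimately multiplies only entries of order $\lambda$.

We work under the following assumptions.

- (A1) $K$ is a symmetric Lipschitz probability density with finite first absolute moment, and $K'$ has bounded variation. Also $\|\beta^*\|_0\le s$, where $s\geq1$, and $\|\beta^*\|_2\le e^{C_0\ell}$.
- (A2) $\|X\|_{\psi_2}\le M_0$, and the eigenvalues of $\Sigma$ lie in $[c_\Sigma,C_\Sigma]\subset(0,\infty)$.
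- (A3) $\max_j\sum_l|(J_h^{-1})_{jl}|^q\le C_\omega$ for some $q\in(0,1)$.
- (A4) The density $g$ of $\zeta$ is $L_0$-Lipschitz, and $g(0)\ge\underline g>0$.

Assumptions (A2)–(A4) are contained in those of ZGY. The variation condition in (A1) is additional, but it concerns only the user's kernel and holds for the Epanechnikov and Gaussian kernels. The polynomial bound on $\|\beta^*\|_2$ lets Step 1 start at zero. It replaces their assumption that accurate local estimators exist. Any upper bound on the true sparsity may serve as $s$.

We first state the asymptotic representation. Let
$$\Xi=\frac1{a_1\sqrt N}\sum_{i=1}^N\varphi(\epsilon_i)\Omega X_i .$$

**Theorem 2.1.** *Assume (A1)–(A4), $\ell^2\le cn$ and $s\ell\le cN$ for a small constant $c$. With probability at least $1-Ce^{-2\ell}$, we have $\|\sqrt N(\widetilde\beta_{\rm bde}-\beta^*)-\Xi\|_\infty\le C\Delta$, where*
$$\Delta=\sqrt\ell\Big(\frac\ell n\Big)^{\frac{1-q}2}+\ell^{3/2}\Big(\frac1{\sqrt n}+\sqrt{\frac sN}\Big)+\min\Big\{\frac{(s\ell)^{3/2}}N,\ \frac{\ell^4}{\sqrt m}\Big(1+\frac{s^2\ell}N\Big)\Big\}.$$
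*If Step 2 is replaced by $\hat b=\bar b$, the bound holds with the minimum replaced by its first entry.*

The vector $\Xi$ is the Hájek projection of the U-statistic in Theorem 2.1 of ZGY. By Lemma A.2, the bound also holds with that U-statistic in place of $\Xi$. The Gaussian approximation follows.

**Theorem 2.2.** *Assume (A1)–(A4), $\ell^{\max\{9,(3-q)/(1-q)\}}=o(n)$ and*
$$s=o\big(\max\{N^{2/3}\ell^{-4/3},\ N^{1/2}m^{1/4}\ell^{-11/4}\}\big).\tag{2.6}$$
*Let $Z\sim\mathcal N(0,\tau_h^2\Omega)$. Then, uniformly over the models satisfying the assumptions,*
$$\sup_{\text{rectangles }\mathcal R}\big|\mathbb P\{\sqrt N(\widetilde\beta_{\rm bde}-\beta^*)\in\mathcal R\}-\mathbb P(Z\in\mathcal R)\big|=o(1).\tag{2.7}$$
*Without Step 2, the estimator is computable in polynomial time, and (2.7) holds for $s=o(N^{2/3}\ell^{-4/3})$.*

Centered cubes in (2.7) give the conclusion of Theorems 2.2 and 3.2 of ZGY. For confidence intervals, fix one assignment of roles. Let $\hat a^2\hat\tau^2$ be the average of $L_h'(\hat\epsilon_1-\hat\epsilon_2)L_h'(\hat\epsilon_1-\hat\epsilon_3)$ over disjoint within-machine triples in the score fold. Then
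$$\widetilde\beta_{{\rm bde},j}\pm z_{\alpha/2}\big(\hat\tau^2\widehat\Omega_{jj}/N\big)^{1/2}\tag{2.8}$$
has asymptotic coverage $1-\alpha$.

**Remark 1.** Both theorems remain valid when each transmitted number is encoded with $O(\ell)$ bits. The default protocol uses $O(\ell)$ rounds and $O(Mp\ell^2)$ bits in total, and each further forwarded pair costs $O(p\ell)$ bits. If pairs may not be forwarded, take $m\asymp n$. This leaves the order of $s_*(m)$ unchanged whenever $M\le N^{2/3}$.

We next turn to one-shot communication. Let each machine run Algorithm 1 on its own data, without Step 2 and with $\ell=\log(pN)$ unchanged. Let $\widetilde\beta_{\rm av}$ be the average of the results.

**Corollary 2.1.** *Assume (A1)–(A4), $\ell^7=o(N)$ and*
$$M\big(\ell^{3-q}/n^{1-q}+s\ell^4/n+s^3\ell^4/n^2\big)=o(1).\tag{2.9}$$
*Then $\widetilde\beta_{\rm av}$ satisfies (2.7). If the covariate law varies across machines and (A2)–(A3) hold uniformly, the same is true with covariance $\tau_h^2M^{-1}\sum_k\Sigma_k^{-1}$.*

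For $p\ge n$, these growth conditions follow from (1.1). In particular, the requirement $M\ll n/s^4$ is relaxed to $M\ll\min\{n/s,n^2/s^3\}$ at the communication cost of the averaging estimator of ZGY.

## 3 Limits of inference under communication constraints

In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a public board. They may do so in any adaptive order, for any number of rounds, with public and private randomness. Machine 1 then computes an estimator $\widehat\beta$ from the board and its own data. The case $M=1$, $B=0$ contains every centralized estimator.

Let $\mathcal P_s$ be the class of models with standard logistic errors, $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le1$, and a centered design $X\in\{\pm1\}^p$ with $\Sigma=I$ and $\|X\|_{\psi_2}\le3$. These models satisfy the assumptions of Section 2.

**Theorem 3.1.** *Let $0<\tau^2<115/36$ and $m_B=\min\{N,n+M+B/p\}$. There are $C_*,c_*>0$, depending only on $\tau$, with the following property. If $N,s\to\infty$, $p\ge N^8$ and $s\log p\ge C_*s_*(m_B)$, then every sequence of $B$-bit protocols satisfies*
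$$\liminf\ \sup_{P\in\mathcal P_s}\max_{j\le p}\sup_{x\in\mathbb R}\big|P\{\sqrt N(\widehat\beta_j-\beta_j^*)\le x\}-\Phi(x/\tau)\big|\ge c_*.$$

For standard logistic errors, $\mathbb E\varphi^2(\epsilon)\to1/3$ and $a_1\to1/3$ as $h\to0$. Hence $\tau_h^2\to3<115/36$, and the theorem applies with $\tau=\tau_h$ for small fixed $h$. After rescaling the errors, it applies to every fixed $h$.

Beyond the threshold, therefore, neither (2.7) nor a representation with $o_p(1)$ remainder can hold uniformly. By Remark 1, condition (2.6) is optimal up to logarithms for every budget $B\ge CMp\ell^2$. The theorem concerns the coordinatewise normal law on which the intervals rest. It makes no claim about the law of the maximum alone.

Hiding one sparse direction in both the design and the signal is an idea of Cai and Guo (2017). Here the direction leaves $\Sigma$ unchanged. The constant $115/36$ is a variance bound of the type of Bhattacharyya (1946). The proof also uses the direct-sum argument of Bar-Yossef et al. (2004), as applied to statistics by Braverman et al. (2016), and a passage from information to product functions in the spirit of Kerenidis et al. (2015). That noise helps to fool product functions is a theme of Haramaty et al. (2018).

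## 4 Conclusions and discussions

With nearly linear communication per machine, the sparsity threshold for inference with the CRR variance is $\max\{N^{2/3},N^{1/2}(n+M)^{1/4}\}$, up to logarithms. It is governed by how well the system can learn the cubic term in (2.1).

Three questions remain open. Step 2 searches over sparse supports, and we do not know a polynomial-time method beyond $N^{2/3}$. Our lower bound assumes $p\ge N^8$, and the threshold may be larger when $p$ is close to $N$. Finally, the exact powers of the logarithms are undetermined.

## A Technical proofs

We write "w.h.p." for probability at least $1-Ce^{-2\ell}$. Each elementary tail bound below can be given failure probability $Ce^{-10\ell}$ by enlarging constants. This pays for union bounds over coordinates, observations and iterations. The proof of Theorem 2.1 uses only that $\ell\ge\log(pN)$. We rely on four published results.

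**(F1)** (Tropp, 2012, Theorem 1.5.) For fixed $p\times p$ matrices $B_l$, let $v=\max\{\|\sum B_lB_l^\top\|_2,\|\sum B_l^\top B_l\|_2\}$. For independent standard normal or Rademacher variables $\xi_l$, we have $\mathbb P(\|\sum\xi_lB_l\|_2\ge x)\le2pe^{-x^2/(2v)}$.

**(F2)** (Talagrand's comparison theorem; Vershynin, 2018, Section 8.6.) Any seminorm of a centered sub-Gaussian vector $D$ has $\psi_2$-norm at most $C\|D\|_{\psi_2}$ times its mean at a standard Gaussian vector. With (F1), this gives
$$\Big\|\,\big\|\textstyle\sum_l(e_l^\top D)B_l\big\|_2\Big\|_{\psi_2}\le C\|D\|_{\psi_2}\sqrt{v\log(2p)}.\tag{A.1}$$

**(F3)** (Rio, 2009.) Martingale differences satisfy $\|\sum d_i\|_{L^r}^2\le(r-1)\sum\|d_i\|_{L^r}^2$ for $r\ge2$.

**(F4)** (Chernozhukov et al., 2017, Proposition 2.1 and Lemma A.1.) Consider $N$ independent centered vectors in $\mathbb R^p$ whose coordinates have $\psi_1$-norm at most $C$ and average variance at least $c$. On rectangles, the law of their normalized sum is within $C(\ell^7/N)^{1/6}$ of the Gaussian law with the same covariance. Moving the faces of a rectangle by at most $x$ changes its Gaussian probability by at most $Cx\sqrt\ell$.

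We record some elementary facts. The function $L_h'$ is odd and bounded by one, and $L_h''=2K_h$. Since $J_h^{-1}=\Omega/(2a_1)$ and $\Omega_{jj}\ge1/C_\Sigma$, the assumptions give
$$c\le a_1\le C,\qquad \max_j\sum_l|\Omega_{jl}|^q\le C,\qquad\|\Omega\|_\infty\le C.$$
The function $\Psi(t)=\mathbb EL_h'(\zeta+t)$ is odd, with $\Psi'=2K_h*g$. Its third derivative $\Psi'''(t)=2\int g(t-y)\,dK_h'(y)$ is bounded and Lipschitz. With $a_3=\Psi'''(0)/6$, it follows that
$$|\Psi(t)-a_1t-a_3t^3|\le Ct^4,\quad|\Psi(t)-a_1t|\le C\min(t^2,|t|^3),\quad|\Psi'(t)-a_1|\le Ct^2.\tag{A.2}$$
This proves (2.1) and $\|\mu(\delta)-J_h\delta\|_\infty\le C\|\delta\|_2^3$. Since $\Psi$ is Lipschitz, also $\|\mu(\delta)\|_2\le C\|\delta\|_2$. Finally,
$$|x-y|\le t\quad\Longrightarrow\quad|\mathrm{soft}(x,t)|\le|y|,\qquad|\mathrm{soft}(x,t)-y|\le\min(|y|,2t).\tag{A.3}$$

*Proof of Lemma 2.1.* Put $L=\log(2p)$ and $T(x)=\mathbb E[(e_j^\top D)(D^\top x)DD^\top]$. The form $y^\top T(x)z$ is symmetric in $x,y,z$. For an orthogonal projector $P$ of rank $d\ge1$, let
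$$S_l=PT(e_l)P,\qquad Q_P=\sum_lS_l^2,\qquad F=\mathrm{tr}\,Q_P.$$
We first show that
$$F\le C'L^3d.\tag{A.4}$$
The $i$-th largest eigenvalue of $Q_P$ on the range of $P$ is at most $F/i$. Let $\Pi_a$ project onto the eigenvectors with $2^a\le i<2^{a+1}$, for $0\le a\le\log_2d$. The matrices $B_l=\Pi_aS_l\Pi_b$ have $v\le F2^{-\min(a,b)}$. Also $\|\Pi_aD\|_2$ has $L^4$-norm at most $C2^{a/2}$. By Hölder's inequality and (A.1),
$$F=\sum_{a,b}\mathbb E\Big[(e_j^\top D)\,D^\top\Big\{\sum_l(e_l^\top D)\Pi_aS_l\Pi_b\Big\}D\Big]\le C\sqrt{LF}\sum_{a,b}2^{\max(a,b)/2}\le CL^{3/2}\sqrt{Fd}.$$
This is (A.4).

Start with $P_0=I$, and let $P_{a+1}$ project onto the eigenvectors of $Q_{P_a}$ with eigenvalue above $2C'L^3$. By (A.4) the rank at least halves each time. Hence the nonzero projectors $E_a=P_a-P_{a+1}$ number at most $CL$, and they sum to $I$. For $y$ in the range of $E_a$,
$$\|P_aT(y)\|_F^2=y^\top Q_{P_a}y\le2C'L^3\|y\|_2^2 .$$

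Put $\pi_{abc}=0$ if $c<\max(a,b)$. Otherwise let $\pi_{abc}$ be $3$ divided by the number of entries of $(a,b,c)$ equal to $c$. Define
$$\mathcal A_j(x)=\sum_{a,b,c}\pi_{abc}E_aT(E_cx)E_b.$$
This matrix is symmetric. Since $\pi_{abc}+\pi_{bca}+\pi_{cab}=3$, we have $u^\top\mathcal A_j(u)u=T_j(u)$. For $y$ in the range of $E_a$, only indices $c\ge a$ contribute, so
$$\sum_l\|\mathcal A_j(e_l)y\|_2^2=\sum_{b,c}\pi_{abc}^2\|E_cT(y)E_b\|_F^2\le9\|P_aT(y)\|_F^2\le CL^3\|y\|_2^2.$$
For general $y=\sum_aE_ay$, the Cauchy–Schwarz inequality costs one more factor $CL$. $\square$

**Lemma A.1.** *Let $\Theta\subset\mathbb R^{2p}$ consist of vectors with at most $Cs$ nonzero entries and norm at most $C$. Let $F_1,\dots,F_{n'}$, $n'\le N$, be independent random functions on $\Theta$ whose Lipschitz constants have means at most $e^{C\ell}$. Suppose $x=\sqrt{s\ell/n'}$ is small and one of the following holds for all $i$ and $\theta$:*

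- *(a) $\|F_i(\theta)\|_{\psi_1}\le C$;*
- *(b) $\mathbb EF_i^2(\theta)\le C$ and $|F_i(\theta)|\le1/x$;*
- *(c) $|F_i(\theta)|\le d_i(\theta)$ for nonrandom numbers with $\sum_id_i^2(\theta)\le Cn'$.*

*Then w.h.p. $\sup_\Theta|\sum_i(F_i-\mathbb EF_i)|\le Cn'x$.*

*Proof.* The moment generating function bound of Bernstein or Hoeffding gives $\mathbb E\exp\{\pm x\sum_i(F_i-\mathbb EF_i)\}\le e^{Cs\ell}$. At a fixed $\theta$, the sum therefore exceeds $C'n'x$ in modulus with probability at most $2e^{-(C'-C)s\ell}$. Take a union bound over an $e^{-C''\ell}$-net, which has $e^{O(s\ell)}$ points. Markov's inequality for the average Lipschitz constant extends the bound to $\Theta$. $\square$

**Lemma A.2.** *Let $\mathbb U$ average over all within-machine pairs among $n'\asymp n$ observations per machine, and let $F$ be a symmetric kernel. W.h.p. $|\mathbb UF-\mathbb EF|\le C\lambda\|F\|_{\psi_1}$. If $\|F\|_{\psi_2}\le C$, then w.h.p. $\mathbb UF$ is within $C\ell^{3/2}/\sqrt{nN}$ of its Hájek projection.*

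*Proof.* The statistic $\mathbb UF$ is an average, over permutations, of means of $M\lfloor n'/2\rfloor$ independent terms. Jensen's inequality and Bernstein's bound give the first claim.

Let $F_2$ be the degenerate part of $F$, summed over machines $k$ and pairs $i<i'$. Apply (F3) first in $(k,i')$, and then in $i$ with observation $i'$ held fixed. The $L^r$-norm of the sum is at most $rn'\sqrt M\|F_2\|_{L^r}\le Cr^{3/2}n'\sqrt M$. Divide by $M\binom{n'}2$ and use Markov's inequality with $r=\ell$. $\square$

**Lemma A.3.** *Under the conditions of Theorem 2.1, w.h.p. $\|\bar b-\beta^*\|_2\le C_5\rho$.*

*Proof.* Let $\delta_t=\beta^*-b_t$, and suppose that $\|\delta_t\|_2\le H_t/C_1$, as holds for $t=0$. For fixed $\delta$ in this ball,
$$H_t\mathbb E\Big[\chi\Big(\frac{\zeta+D^\top\delta}{H_t}\Big)D\Big]=G\delta,\qquad G=\mathbb E\Big[DD^\top\!\int_0^1 1\{|\zeta+xD^\top\delta|\le H_t\}\,dx\Big].$$
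Clearly $G\preceq2C_\Sigma I$. For a unit vector $v$ and large $C_1$,
$$v^\top Gv\ge\mathbb P(|\zeta|\le1)\,\mathbb E[(v^\top D)^21\{|D^\top\delta|\le H_t/2\}]\ge c_\Sigma\,\mathbb P(|\zeta|\le1)\ge c.$$
Thus $\|I-G/(2C_\Sigma)\|_2\le1-4c_1$ for a constant $c_1>0$.

Let $z$ be the argument of $\mathcal H_{C_2s}$ in (2.2). Let $\mathcal I$ consist of the retained indices and the support of $\beta^*$. The quantity $\|z_{\mathcal I}-b_{t+1}\|_2^2$ is the sum of the $(|\mathcal I|-C_2s)_+$ smallest squares in $z_{\mathcal I}$. In contrast, $\|z_{\mathcal I}-\beta^*\|_2^2$ is at least the sum of the $(|\mathcal I|-s)_+$ smallest. The first is thus at most $1/C_2$ times the second, and
$$\|\delta_{t+1}\|_2\le(1+C_2^{-1/2})\|z_{\mathcal I}-\beta^*\|_2.$$

Apply Lemma A.1(a) to $(v,\vartheta)\mapsto(v^\top D_i)\chi(\zeta_i/H_t+D_i^\top\vartheta)$, for each of the deterministic values $H_t$. With an integer $C_2\ge(2c_1)^{-2}$, we get
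$$\|\delta_{t+1}\|_2\le(1-2c_1)\|\delta_t\|_2+CH_t\rho.$$
For small $\rho$ this is at most $H_{t+1}/C_1$, which closes the induction. After $O(\ell)$ iterations $H_t=C_1$, and after $O(\ell)$ more the error is at most $C\rho$. $\square$

**Lemma A.4.** *Suppose in addition that $\rho_m\le c_2$. Put $\delta=\beta^*-\hat b$ and $\Gamma=\sqrt{\ell/m}+\rho\rho_m$. Then w.h.p. $\|\delta\|_2\le2C_5\rho$ and*
$$\max_j|T_j(\delta)|+\rho^2\|\delta\|_\infty\le C\ell^3\rho^2\Gamma.$$

*Proof.* All bounds below hold w.h.p., uniformly in $j$ and $u\in\mathcal U$.

We first check that (2.3) has a good solution. Since $|\rho_m^{-1}\chi(\rho_my)-y|\le\rho_my^2$, Lemma A.1(b) shows that the truncated average in (2.3) is within $C\rho_m$ of $T_j(u)$. Consider $A^0_{ij}=\mathcal A_j(\Omega D_i/2)$. By Lemma 2.1 and (A.1), $\|A^0_{ij}\|_2$ has $\psi_2$-norm at most $C\ell^{5/2}$. These matrices are therefore feasible for large $C_4$.

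As $\mathbb E[DD^\top]=2\Sigma$, we have $\mathbb E[(u^\top A^0_{ij}u)D_i^\top u]=T_j(u)$. By Lemma A.1(a), the value of (2.3) at $A^0$ is at most $C\ell^3\rho_m$. The minimizers consequently satisfy
$$|\mathbb E_m[(u^\top A_{ij}u)D_i^\top u]-T_j(u)|\le C\ell^3\rho_m,\qquad j\le p.\tag{A.5}$$
The same lemma and the sub-Gaussian tail bound give
$$|\mathbb E_m[D_{ij}D_i^\top u]-2(\Sigma u)_j|\le C\rho_m,\quad\mathbb E_m(D_i^\top u)^2\le C,\quad\max_{i,j}|D_{ij}|\le C\sqrt\ell.\tag{A.6}$$

Now condition on the covariates of the $m$ pairs, which determine all $A_{ij}$. The variables $L_h'(\zeta_i)$ are independent, symmetric and bounded by one. Conditioning on their moduli and using (F1) gives
$$\max_{j\le2p}\|\mathbb E_m[A_{ij}L_h'(\zeta_i)]\|_2\le C\ell^3\sqrt{\ell/m}.\tag{A.7}$$
By Lemma A.3, $\beta^*$ is feasible in (2.4). Hence $\|\delta\|_2\le2C_5\rho$, and (A.7) also holds with $\zeta_i+D_i^\top\delta$ in place of $\zeta_i$.

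Still conditionally on the covariates, apply Lemma A.1(c) to
$$F_i(u,z)=(\ell^3\rho)^{-1}(u^\top A_{ij}u)\{L_h'(\zeta_i+z\rho D_i^\top u)-L_h'(\zeta_i)\},\qquad 0\le z\le2C_5.$$
This is allowed by (A.6), since $|F_i|\le C|D_i^\top u|$. Choose $u,z$ with $\delta=z\rho u$. Together with the two versions of (A.7), we obtain
$$|\mathbb E_m[(u^\top A_{ij}u)\Psi(D_i^\top\delta)]|\le C\ell^3\Gamma.$$
By (A.2) and (A.6), replacing $\Psi(t)$ by $a_1t$ costs at most $C\ell^3\rho^2\le C\ell^3\Gamma$.

For $j\le p$, (A.5) now gives $\|\delta\|_2|T_j(u)|\le C\ell^3\Gamma$. For $j>p$, (A.6) gives $\|\Sigma\delta\|_\infty\le C\ell^3\Gamma$. The claim follows from $T_j(\delta)=\|\delta\|_2^3T_j(u)$ and $\|\Omega\|_\infty\le C$. $\square$

*Proof of Theorem 2.1.* Fix the roles of the folds. Put $\delta=\beta^*-\hat b$ and $\eta=(\ell/n)^{(1-q)/2}$. All bounds hold w.h.p., and in every case $\|\delta\|_2\le C\rho$.

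*The precision matrix.* Bernstein's inequality gives $\|\widehat\Sigma_0-\Sigma\|_{\max}\le C\sqrt{\ell/n}$. So $\Omega$ is feasible for large $C_6$, and $\|\widetilde\Omega\|_\infty\le C$. Hence
$$\|\widetilde\Omega-\Omega\|_{\max}\le\|\widetilde\Omega\Sigma-I\|_{\max}\|\Omega\|_\infty\le C_7\gamma_n.$$
By (A.3), $|\widehat\Omega_{jl}-\Omega_{jl}|\le|\Omega_{jl}|^q(2C_7\gamma_n)^{1-q}$. Symmetry then yields $\|\widehat\Omega-\Omega\|_2\le\|\widehat\Omega-\Omega\|_\infty\le C\eta$.

*The score.* Let $S^*$ be $S$ computed with the true errors. Condition on the pilot fold. Each coordinate of the kernel of $S-S^*$ has $\psi_1$-norm at most $C\rho$. Lemma A.2 and (A.2) give
$$\|S-S^*-\mu(\delta)\|_\infty\le C\rho\lambda,\quad\|S^*\|_\infty\le C\lambda,\quad|\hat a-a_1|\le C(\rho^2+\lambda).\tag{A.8}$$

*The recursion.* For large $C_8$, (A.3) and (A.8) give $\|w_0\|_2\le\|\mu(\delta)\|_2\le C\rho$. Also $\|S-w_0\|_\infty\le C_8\lambda$.

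The matrix $\widehat\Sigma_t$ uses at least $cN/\ell$ observations and is independent of $\widehat\Omega w_{t-1}$. By Bernstein's inequality, the threshold in (2.5) dominates $\|(\widehat\Sigma_t-\Sigma)\widehat\Omega w_{t-1}\|_\infty$. With $\bar w_t=(I-\Sigma\widehat\Omega)w_{t-1}$, (A.3) therefore gives
$$\|w_t\|_2\le\|\bar w_t\|_2\le C\eta\|w_{t-1}\|_2\le e^{-1}\|w_{t-1}\|_2,\qquad\|w_t-\bar w_t\|_\infty\le C\ell N^{-1/2}\|w_{t-1}\|_2.$$
In particular, $\|w_{t_*}\|_2\le C\lambda$. Summing the identities $\Omega\bar w_t=(\Omega-\widehat\Omega)w_{t-1}$ shows that
$$\Omega S-\widehat\Omega\Big(S+\sum_{t=1}^{t_*}w_t\Big)=(\Omega-\widehat\Omega)(S-w_0+w_{t_*})+\sum_{t=1}^{t_*}\Omega(\bar w_t-w_t).$$
The right side has sup-norm at most $C(\eta\lambda+\rho\ell/\sqrt N)$.

*Conclusion.* Combining this bound with (A.8), we have in sup-norm
$$\widetilde\beta_f-\beta^*-J_h^{-1}S^*=\Big(\frac{a_1}{\hat a}-1\Big)(\delta+J_h^{-1}S^*)+\frac{\Omega\{\mu(\delta)-J_h\delta\}}{2\hat a}+O\Big(\eta\lambda+\frac{\rho\ell}{\sqrt N}\Big).$$
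This is $O(\mathfrak b+\eta\lambda+\rho\ell/\sqrt N)$, where $\mathfrak b=\|\mu(\delta)-J_h\delta\|_\infty+\rho^2\|\delta\|_\infty$.

Always $\mathfrak b\le C\rho^3$. With Step 2, also $\mathfrak b\le C\ell^3\rho^2\Gamma$. This follows from Lemma A.4 and (2.1) if $\rho_m\le c_2$, and from the first bound otherwise. Moreover,
$$\sqrt N\rho^3=\frac{(s\ell)^{3/2}}N,\qquad\sqrt N\ell^3\rho^2\Gamma=\frac{\ell^4}{\sqrt m}\Big(\sqrt{\frac{s^2\ell}N}+\frac{s^2\ell}N\Big).$$
By Lemma A.2, $J_h^{-1}S^*$ is within $C\ell^{3/2}/\sqrt{nN}$ of the average of $\varphi(\epsilon_i)\Omega X_i/a_1$ over the score fold. Averaging over the three assignments completes the proof. $\square$

*Proof of Theorem 2.2.* We first bound $\tau_h$ from below. The function $\varphi'$ is nonnegative, bounded and Lipschitz, and $\mathbb E\varphi'(\epsilon)=a_1$. So $\varphi'(\epsilon)\ge a_1/2$ with probability at least $c$. As $g$ is bounded, with probability at least $c/2$ we also have $|\zeta|\ge c'$. On this event $|\varphi(\epsilon)-\varphi(\epsilon')|\ge c''$. Hence $\tau_h$ is bounded below, and (F4) applies to $\Xi$.

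The growth conditions give $\ell^7/N\to0$, $s\ell^4/N\to0$ and $\sqrt\ell\,\Delta\to0$. Theorem 2.1 and (F4) now yield (2.7).

For (2.8), the conditional mean of $\hat a^2\hat\tau^2$ is $\mathbb E\varphi^2(\epsilon)+O(\rho)$, because $L_h'$ is bounded and Lipschitz. Hoeffding's inequality and (A.8) show that $\hat\tau^2$ is consistent. Consistency of $\widehat\Omega$ was shown above. $\square$

*Proof of Remark 1.* Clip each transmitted number at $\pm e^{C\ell}$ and round it to a multiple of $e^{-C\ell}$, with $C$ large. W.h.p. clipping affects only the forwarded $R_i$, where it is harmless because $1-|L_h'(x)|\le C/|x|$. By Lipschitz continuity, the following change by at most $e^{-10\ell}$ in Euclidean norm: the argument in (2.2), the objectives (2.3)–(2.4), the statistics $S,\hat a$, and each update (2.5). The proofs use only one-step inequalities and upper bounds on the attained minima, which absorb these errors. Rounding preserves all independence relations. $\square$

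*Proof of Corollary 2.1.* Apply Theorem 2.1 on every machine. The total failure probability is at most $CMe^{-2\ell}$. The averaged estimator has remainder at most
$$C\sqrt M\{\sqrt\ell\,\eta+\ell^{3/2}\sqrt{s/n}+(s\ell)^{3/2}/n\},$$
which is $o(\ell^{-1/2})$ by (2.9). Now use (F4), which does not require identical distributions. $\square$

*Proof of Theorem 3.1.* We take $N$ large and divide the argument into five parts.

*Part 1: The models.* Put $s_0=\min(s-1,N)$, $d=\lfloor p/(2s_0)\rfloor$, and
$$\kappa_1=\min\{1/2,\,N^{1/4}m_B^{-3/8}\},\qquad r=(\kappa_1\sqrt N)^{-1/3}.$$
Then
$$N^{-1/6}\le r\le N^{-1/8}\le\kappa_1,\qquad Nr^2+m_B\kappa_1^2\le Cs_*(m_B).\tag{A.9}$$
Let $G_1,\dots,G_{s_0}$ be independent and uniform on $\{\pm1\}^N$, and put $Z_i=s_0^{-1/2}\sum_tG_{ti}$. Define
$$\phi(z)=\frac14\Big(\sin z-\frac{\mathbb E[Z_1\sin Z_1]}{\mathbb E[Z_1\sin2Z_1]}\sin2z\Big).$$
The ratio tends to $e^{3/2}/2$, so $|\phi|\le1$ and $|\phi'|\le2$. Moreover, $\mathbb E[\phi(Z_1)Z_1^k]=0$ for $k=0,1,2$, and $\mathbb E[\phi(Z_1)Z_1^3]/6\to\omega_0:=e^{-1/2}/8$.

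Given the $G_t$, draw independent signs $V_i$ with mean $\kappa\phi(Z_i)$, and set $Y_i=\theta V_i+rZ_i+\epsilon_i$. Hypothesis 0 is $(\theta,\kappa)=(0,0)$. Hypothesis 1 is $(\theta,\kappa)=(t_0/\sqrt N,\kappa_1)$, where $t_0=23\omega_0/7$.

Fix $j\le p/2$, to be chosen in Part 3, and $s_0$ disjoint blocks of $d$ columns with indices above $p/2$. For $0\le t\le s_0$, define the law $\mathbb H_t$ of the data as follows:

- Column $j$ of the design is $V$.
- For each $t'\le t$, the column $G_{t'}$ occupies a uniformly random position in block $t'$.
- All other design entries are independent uniform signs.

Under hypothesis $a\in\{0,1\}$, write $\mathbb Q_a=\mathbb H_0$ and $\mathbb P_a=\mathbb H_{s_0}$.

Under $\mathbb P_a$ and given the positions, the rows are i.i.d. The design has density at most $3/2$ with respect to the uniform law on the cube, so $\|X\|_{\psi_2}\le3$. The moment conditions on $\phi$ give $\mathbb EX=0$ and $\Sigma=I$. Thus $\mathbb P_a$ is a mixture of models in $\mathcal P_s$, all with $\beta_j^*=\theta$.

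*Part 2: Comparing $\mathbb Q_0$ and $\mathbb Q_1$.* These laws differ only through the density of $(V_i,Y_i)$, which is
$$\tfrac12\mathbb E[\{1+v\kappa\phi(Z_1)\}f(y-\theta v-rZ_1)].$$
The logistic density $f$ satisfies $|f^{(k)}|\le C_kf$ and $f(y+x)\le e^{|x|}f(y)$. Since $\kappa_1r^3=N^{-1/2}$, Taylor expansion shows that the likelihood ratio of one row is, uniformly in $(v,y)$,
$$1-\frac v{\sqrt N}\,\frac{t_0f'(y)+\omega_0f'''(y)}{f(y)}+o(N^{-1/2}).$$
The variable $U=\tanh(\epsilon/2)$ is uniform on $[-1,1]$. At $\epsilon$ we have $f'/f=-U$ and $f'''/f=2U-3U^3$. The limiting variance is therefore
$$\varsigma^2=\frac{t_0^2}3-\frac{2t_0\omega_0}{15}+\frac{23\omega_0^2}{105}=\frac{36}{115}t_0^2<\frac{t_0^2}{\tau^2}.$$
Under $\mathbb Q_0$, the log-likelihood ratio converges to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. The expansion also bounds its exponential's second moment. We obtain
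$$1-\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to2\Phi(-\varsigma/2),\qquad\mathbb E_{\mathbb Q_0}(d\mathbb Q_1/d\mathbb Q_0)^2\le C.\tag{A.10}$$

*Part 3: Reduction to product functions.* Let machine 1 append the $p$ bits $1\{\sqrt N\widehat\beta_l\le t_0/2\}$, and call the resulting transcript $\Pi$. Let $O$ consist of the responses, the columns with indices above $p/2$, and the public randomness.

The law $\mathbb Q_0$ does not depend on $j$. Under it, the first $\lfloor p/2\rfloor$ columns are independent given $O$. Their conditional mutual informations with $\Pi$ therefore sum to at most $B+p$, and each is at most $N$. Choose $j$ so that $I_{\mathbb Q_0}(V;\Pi\mid O)\le Cm_B$.

Under every $\mathbb H_t$, the other columns with index at most $p/2$ act as private randomness. Each bit depends only on its sender's data and randomness, the public randomness and earlier bits. Hence, under all these laws,
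$$\mathbb P(\Pi=\pi\mid V,O)=\mathbb Q_0(\pi\mid O)\prod_{k=1}^M\varrho_k(V^{(k)}).$$
Here $V^{(k)}$ is the part of $V$ on machine $k$, and $\varrho_k=\varrho_k(\cdot\,;\pi,O)$ is a density with respect to the uniform law on $\{\pm1\}^n$.

Put $\iota_k=\lceil(\log\varrho_k)_+\rceil$. The mutual information equals $\mathbb E_{\mathbb Q_0}\sum_k\log\varrho_k$, and $x\log x\ge-1/e$. Thus $\mathbb E_{\mathbb Q_0}\sum_k\iota_k\le Cm_B+2M\le C'm_B$.

Fix $\varepsilon\in(0,1)$, put $\bar m=3C'm_B/\varepsilon$, and let $\mathcal E=\{\sum_k\iota_k\le\bar m/3\}$. Markov's inequality, the Cauchy–Schwarz inequality and (A.10) give
$$\mathbb Q_a(\mathcal E^c)\le C\sqrt\varepsilon,\qquad a=0,1.\tag{A.11}$$

For a set $\mathcal T$ of transcripts, let $F(V,O)=\mathbb P(\Pi\in\mathcal T,\ \mathcal E\mid V,O)$. Split this probability according to $\pi$ and the value of $(\iota_k)$, and factor $e^{\iota_k}$ out of $\varrho_k$. There are at most $2^{\bar m/3+M}$ values of $(\iota_k)$ on $\mathcal E$. So for each $O$, the function $F(\cdot,O)\le1$ is a nonnegative combination of *product functions*
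$$u(V)=\prod_ku_k(V^{(k)}),\qquad0\le u_k\le1,$$
with total weight at most $e^{\bar m}$.

*Part 4: Inserting one column at a time.* We claim that, if $C_*$ is large in terms of $\varepsilon$, then
$$\mathbb E_{\mathbb P_a}F\ge\mathbb E_{\mathbb Q_a}F-o(1),\qquad a=0,1.\tag{A.12}$$

Fix $t$. Condition on all $G_{t'}$ with $t'\ne t$, and on all of $O$ except block $t$. These variables have the same law under $\mathbb H_{t-1}$ and $\mathbb H_t$. Conditionally, the pairs $(G_{ti},V_i)$ are independent, with probabilities proportional to $W_i(Z_i,V_i)$, where
$$W_i(z,v)=\{1+v\kappa\phi(z)\}f(Y_i-\theta v-rz).$$
Let $\nu=\otimes_i\nu_i$ be the conditional law of $V$, and let $\alpha_i(v)$ be the conditional mean of $G_{ti}$ given $V_i=v$. Since $|f'|\le f$, we have
$$|\partial_z\log W_i|\le C\kappa_1,\qquad\Big|\partial_z\log\sum_vW_i\Big|\le r+C\kappa\theta\le Cr.$$
Flipping $G_{ti}$ moves $Z_i$ by $2/\sqrt{s_0}$. Also $W_i(z,v)/W_i(z,-v)\le3e^{2\theta}\le4$. Hence
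$$|\alpha_i|\le C\kappa_1/\sqrt{s_0},\qquad|\nu_i(\alpha_i)|\le Cr/\sqrt{s_0},\qquad\min_v\nu_i(\{v\})\ge1/5.\tag{A.13}$$

Let $x_1,\dots,x_d$ be the columns of block $t$. Under $\mathbb H_{t-1}$ they are uniform and independent of $V$. Relative to this law, $\mathbb H_t$ has density $d^{-1}\sum_l\prod_k\Lambda_k(x_l,V^{(k)})$, where
$$\Lambda_k(x,v)=\prod_{i\text{ on machine }k}\{1+x(i)\alpha_i(v_i)\}.$$
Take a product function $u$ with $\nu(u)\ge e^{-2\bar m}$, and put $\bar\Lambda_k(x)=\nu\{u_k\Lambda_k(x,\cdot)\}/\nu(u_k)$. Write $\mathbb E_x$ for the mean over uniform $x$, so that $\mathbb E_x\bar\Lambda_k=1$.

We bound the second moment by hypercontractivity. Let $\gamma=20\max_{i,v}\alpha_i^2(v)\le1$. Suppose $y\ge0$ is a function of one sign, with $\nu_i(y)=1$ and variance $\sigma^2$. Then $y\le5$, and the second derivative of $z^{1+\gamma}$ is at least $\gamma/5$ on $(0,5]$. Thus $\nu_i(y^{1+\gamma})\ge1+\gamma\sigma^2/10$, and
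$$\mathbb E_x\big[\nu_i\{y(1+x(i)\alpha_i)\}\big]^2=1+\nu_i(y\alpha_i)^2\le1+2\nu_i(\alpha_i)^2+\frac{\gamma\sigma^2}{10}\le\{1+2\nu_i(\alpha_i)^2\}\|y\|_{L^{1+\gamma}(\nu_i)}^2.$$
Since $1+\gamma\le2$, these operator bounds multiply over $i$ by Minkowski's integral inequality, as in the Bonami–Beckner argument. Applying the product bound to $u$ gives
$$\prod_k\mathbb E_x\bar\Lambda_k^2\le e^{2\sum_i\nu_i(\alpha_i)^2}\nu(u)^{-2\gamma}\le\exp\Big\{\frac{C(Nr^2+\bar m\kappa_1^2)}{s_0}\Big\}\le p^{1/50}.\tag{A.14}$$
The last step uses (A.9) and large $C_*$. Likewise, $\mathbb E_x\Lambda_k^2(x,v)\le e^{Cn\kappa_1^2/s_0}\le p^{1/50}$ for every $v$.

The product functions in $F$ may depend on $x_1,\dots,x_d$, so we need a bound that is uniform in $u$. We use Maurey's sampling device. Put $K_0=\lceil Mp^{1/50}\rceil$ and $\Lambda_0=s_0p^{1/25}$. For each of the $2^{NK_0}$ arrays $\mathbf v=(v_{kb})_{k\le M,b\le K_0}$ with $v_{kb}\in\{\pm1\}^n$, define
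$$\Lambda_{\mathbf v}(x)=\prod_k\frac1{K_0}\sum_{b=1}^{K_0}\Lambda_k(x,v_{kb}),$$
and set
$$\mathcal D=\max_{\mathbf v}\Big|\frac1d\sum_l\min\{\Lambda_{\mathbf v}(x_l),\Lambda_0\}-\mathbb E_x\min\{\Lambda_{\mathbf v},\Lambda_0\}\Big|.$$
The variable $\mathcal D$ does not involve $u$. For uniform columns, Hoeffding's maximal inequality gives $\mathbb E\mathcal D\le C\Lambda_0\sqrt{NK_0/d}$.

Now draw the $v_{kb}$ independently from the law of $V^{(k)}$ under $\nu$ tilted by $u_k$. Then $\mathbb E_{\mathbf v}\Lambda_{\mathbf v}=\prod_k\bar\Lambda_k$. Using $\mathbb E_x\bar\Lambda_k^2\ge1$ and (A.14),
$$\mathbb E_{\mathbf v}\mathbb E_x\Lambda_{\mathbf v}^2\le\prod_k\big(\mathbb E_x\bar\Lambda_k^2+1/M\big)\le e\,p^{1/50}.$$
Since $\min(y,\Lambda_0)\ge y-y^2/\Lambda_0$, we obtain, for all $x_1,\dots,x_d$ and all such $u$,
$$\frac1d\sum_l\prod_k\bar\Lambda_k(x_l)\ge1-\frac{e\,p^{1/50}}{\Lambda_0}-\mathcal D.$$

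Multiply by $\nu(u)$ and by the weight of $u$ in $F$, and sum. The omitted product functions, which have $\nu(u)<e^{-2\bar m}$, contribute at most $e^{-\bar m}$ to $\nu(F)\le1$. Taking expectations gives
$$\mathbb E_{\mathbb H_t}F\ge\mathbb E_{\mathbb H_{t-1}}F-e^{-\bar m}-e\,p^{1/50}/\Lambda_0-C\Lambda_0\sqrt{NK_0/d}.$$
As $\bar m\ge\sqrt N$, the total loss over $t\le s_0$ is at most
$$Ne^{-\sqrt N}+e\,p^{-1/50}+Cp^{1/20}(s_0^5NM/p)^{1/2}.$$
This is $o(1)$, because $s_0^5NM\le N^7\le p^{7/8}$. Claim (A.12) is proved.

*Part 5: Conclusion.* By (A.11) and (A.12), $\mathbb P_a(\Pi\in\mathcal T)\ge\mathbb Q_a(\Pi\in\mathcal T)-C\sqrt\varepsilon-o(1)$. With (A.10), this yields
$$\mathbb P_0(\sqrt N\widehat\beta_j>t_0/2)+\mathbb P_1(\sqrt N\widehat\beta_j\le t_0/2)\ge2\Phi(-\varsigma/2)-C\sqrt\varepsilon-o(1).$$
Let $d_N$ be the supremum in the theorem. The left side is at most $2\Phi(-t_0/(2\tau))+2d_N$. Since $\varsigma<t_0/\tau$, a sufficiently small $\varepsilon$ gives $\liminf d_N\ge c_*>0$. $\square$

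## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46.

Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Stat.* 16.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. *JASA*; arXiv:2405.14652.

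Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2024). SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

Haramaty, E., Lee, C. H. and Viola, E. (2018). Bounded independence plus noise fools products. *SIAM J. Comput.* 47.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

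Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.

Kerenidis, I., Laplante, S., Lerays, V., Roland, J. and Xiao, D. (2015). Lower bounds on information complexity via zero-communication protocols and applications. *SIAM J. Comput.* 44.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *JMLR* 18.

Lv, J. (2026). Distributed empirical likelihood inference for convoluted rank regression. arXiv:2612.26090.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

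Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *JASA* 115.

Yu, Y., Chao, S.-K. and Cheng, G. (2022). Distributed bootstrap for simultaneous inference under high dimensionality. *JMLR* 23.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, X., Guo, X. and Yang, B. Distributed inference for high-dimensional convoluted rank regression. Manuscript. [ZGY]

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *JASA* 119.
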